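\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newcommand{\vt}{\vartheta}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Etwo}{(\tilde{\mathcal E}_2)}
\newcommand{\Eplus}{(\tilde{\mathcal E}_2^+)}

\title{Bias Reduced Peaks over Threshold Estimation:\\
a Short Proof of the Limit Theorem for Local Likelihood Maximizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The bias of peaks over threshold estimators can be reduced by adding a second
order term to the Pareto or generalized Pareto model for the $k$ largest
observations. Beirlant, Maribe, Naveau and Verster (2018) stated that the
resulting maximum likelihood estimators are asymptotically normal without
asymptotic bias, and outlined a proof based on the likelihood equations.

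In this paper we give one short and complete proof for both models. We assume
their second order condition, an extreme value index $\xi>-1/2$ ($\xi>0$ in the
Pareto case), a second order term of size $(\lambda+o(1))/\sqrt k$, and a
nonsingular information matrix. Two points left unspecified in their statement
are made precise. The likelihood is maximized over a small fixed neighbourhood
of the true parameter, and the estimator of the second order function is
consistent in a weighted $C^2$ norm. The proof rests on a one-sided Taylor
inequality for a single observation. The bias is removed by an integration by
parts, and the limit covariance is an inverse Fisher information.
\end{abstract}

\section{Introduction}

Let $X_{1,n}\le\dots\le X_{n,n}$ be an ordered independent sample from a
distribution $F$ which lies in a max-domain of attraction with extreme value
index $\xi$. There is then a scale function $\sigma_t>0$ such that
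\begin{equation}\label{POT}
\mathbb P(X-t>y\sigma_t\mid X>t)\to(1+\xi y)_+^{-1/\xi},\qquad y>0,
\end{equation}
as $t$ increases to the endpoint of $F$ (de Haan and Ferreira, 2006). The peaks
over threshold (POT) method fits this generalized Pareto distribution (GPD) to
the $k$ excesses over $t=X_{n-k,n}$. The approximation error in \eqref{POT}
produces a bias, which limits the usable range of $k$.

For $\xi>0$, Beirlant et al.\ (2009) put the leading error term into the model.
They derived explicit estimators from linearized score equations and obtained
their limit from a functional central limit theorem. Beirlant et al.\ (2018)
introduced a general second order function, both in the Pareto model and in the
GPD model. Their Theorem~1 states that the maximum likelihood estimators have
centred normal limits. The proof outlined there linearizes the likelihood
equations, eliminates the second order coefficient, and expands the resulting
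statistics one at a time to check that their biases cancel. This is done
separately for the two models. The last expansions in the GPD case and the
computation of the covariances are left to the reader. We know of no other
proof of that theorem.

Even without a second order term, likelihood theory for the GPD needs care,
because the support depends on the parameters. Drees et al.\ (2004) use a
Gaussian approximation of the tail quantile process and distinguish $\xi>0$,
$\xi<0$ and $\xi=0$. B\"ucher and Segers (2017) treat parametric models with a
moving support by empirical process methods. They require that a parameter
change of size $\epsilon$ removes only probability $o(\epsilon^2)$ from the
support, and the same count of exponents appears below. Closest to our strategy
are Dombry et al.\ (2023, Propositions 2.1 and 2.6). For the classical GPD fit,
they combine a quadratic upper bound for the log-likelihood on a fixed ball
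with an expansion on shrinking balls.

In this paper we prove the theorem of Beirlant et al.\ (2018) under its second
order assumptions, for maximizers over a small fixed neighbourhood and with a
second order function estimated consistently in a weighted $C^2$ norm. As
their formulas require, the information matrix is assumed nonsingular. Three
observations shorten the argument.
\begin{itemize}
\item The second order coefficient is an ordinary third parameter and need not
be eliminated. By an integration by parts, the asymptotic mean of the score is
a multiple of the third column of the information matrix. Hence only the third
estimator is shifted.
\item The extended Pareto model is a plane in the parameter space of the
extended GPD model, so it needs no proof of its own.
\item Where the Taylor expansion of the log-density of an observation breaks
down, it survives as an upper bound. This one inequality gives the rate and the
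limit law, whatever the sign of $\xi$.
\end{itemize}
No likelihood equation is solved and no weak convergence of processes is used.
The remaining ingredients are classical. The Taylor expansion is in the manner
of Cram\'er (1946), the comparison with a quadratic follows van der Vaart
(1998, Theorem 5.23), and the functional equation for the second order term is
that of de Haan and Stadtm\"uller (1996). Writing the excesses as perturbed
exponential variables goes back to the representation of R\'enyi (1953). In the
Pareto case this is also done by Beirlant et al.\ (2009, 2018) and Zhou (2026).

Section 2 defines the models and the estimators. Section 3 states the theorem
and relates it to the original formulation. The proof is in the Appendix.

\section{Extended GPD and Pareto models}

Put $\bar H_{\gamma,\sigma}(y)=(1+\gamma y/\sigma)_+^{-1/\gamma}$, read as
$e^{-y/\sigma}$ for $\gamma=0$. We use $\gamma$ for the free shape parameter
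and keep $\xi$ for its true value. Beirlant et al.\ (2018) model the survival
function of the excesses by
\[
(\mathcal E):\qquad
\bar H_{\gamma,\sigma}(y)\bigl\{1+\delta B(\bar H_{\gamma,\sigma}(y))\bigr\},
\]
where $B$, their $B_\eta$, is twice continuously differentiable on $(0,1]$ and
$B(1)=0$. Let $b(u)=(uB(u))'$, and let $\hat b$ be obtained in the same way
from an estimator $\hat B$ of $B$. From now on $t=X_{n-k,n}$, and
$Y_j=X_{n-j+1,n}-t$ for $j=1,\dots,k$. The log-likelihood is
\begin{equation}\label{lik}
\ell=\sum_{j=1}^k\log\Bigl[\sigma^{-1}\bar H_{\gamma,\sigma}(Y_j)^{1+\gamma}
\bigl\{1+\delta\hat b(\bar H_{\gamma,\sigma}(Y_j))\bigr\}\Bigr].
\end{equation}
Here $\delta$ may have either sign. We put $\ell=-\infty$ if some
$\bar H_{\gamma,\sigma}(Y_j)$, or some factor in braces, is not positive. We
regard $\ell$ as a function of
\[
\vt=(\vt_1,\vt_2,\vt_3)^\top=(\gamma-\xi,\ \sigma/\sigma_t-1,\ \delta)^\top
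\]
and fix a radius $r>0$ that does not depend on $n$.
\begin{enumerate}
\item[(1)] {\bf The extended GPD fit.} The estimator
$(\hat\xi_k^E,\hat\sigma_k^E,\hat\delta_k^E)$ is any maximizer of $\ell$ over
$|\vt|\le r$. We write $\hat\tau^E_k=\hat\xi^E_k/\hat\sigma^E_k$ and
$\tau=\xi/\sigma_t$.
\item[(2)] {\bf The extended Pareto fit.} For $\xi>0$ take $\sigma_t=\xi t$ and
impose $\sigma=\gamma t$. Then
$\bar H_{\gamma,\sigma}(Y_j)=(X_{n-j+1,n}/t)^{-1/\gamma}$, and $\ell+k\log t$ is
the extended Pareto log-likelihood of the relative excesses. The constraint is
the plane $\vt_2=\vt_1/\xi$. The estimator $(\hat\xi_k^{E+},\hat\delta_k^{E+})$
is any maximizer of $\ell$ over the points of this plane with $|\vt|\le r$.
\end{enumerate}
The likelihood involves $\hat B'$ and its gradient involves $\hat B''$. We
therefore call $\hat B$ {\it consistent} if it is twice continuously
differentiable on $(0,1]$, $\hat B(1)=0$, and for some $\kappa<1/2$
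\[
(\mathcal C):\qquad
\sup_{0<u\le1}u^{\kappa+i}\,\bigl|\hat B^{(i)}(u)-B^{(i)}(u)\bigr|\to_p0,
\qquad i=0,1,2.
\]
No rate is required, and $\hat B$ may be computed from the same sample. The two
parametric choices in Beirlant et al.\ (2018) can be written as
\[
B(e^{-x})=e^{\rho x}-1\qquad\mbox{and}\qquad
B(e^{-x})=\int_0^xe^{-\xi(x-s)}\,\frac{e^{\rho s}-1}{\rho}\,ds,\qquad\rho<0.
\]
For $\kappa>\max(0,-\xi)$, each of their partial derivatives in $(\xi,\rho,x)$
is $O(e^{\kappa x})$, locally uniformly in $(\xi,\rho)$. So for $\xi>-1/2$ the
mean value theorem gives $(\mathcal C)$ whenever consistent estimators of $\xi$
and $\rho$ are plugged in.

\section{Asymptotics under model $(\mathcal E)$}

Let $U(v)=\inf\{x:F(x)\ge1-1/v\}$. The second order condition of Beirlant et
al.\ (2018) involves a function $\delta(\cdot)$ such that $\delta(U(v))$ is
regularly varying with index $\rho<0$. We only need it for $x\ge1$: for all
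$\epsilon,\nu>0$, all sufficiently large $v$ and all $x\ge1$,
\[
\Etwo:\qquad
\left|\frac{1}{\delta(U(v))}\left(\frac{U(vx)-U(v)}{\sigma_{U(v)}}
-\frac{x^\xi-1}{\xi}\right)-x^\xi B(1/x)\right|
\le\epsilon\,x^{\xi+\nu}|B(1/x)|.
\]
For $\sigma_t=\xi t$ the term in parentheses is $\{U(vx)/U(v)-x^\xi\}/\xi$.
This special case is their Pareto condition $\Eplus$.

Define the information matrix $I=\int_0^\infty\psi(x)\psi(x)^\top e^{-x}dx$,
where
\begin{equation}\label{psi}
\psi=K-K',\qquad
K(x)=\left(\int_0^x(x-s)e^{-\xi s}ds,\ \int_0^xe^{-\xi s}ds,\ B(e^{-x})\right)^\top.
\end{equation}
The limit variances are expressed through
\[
Eb^2=\int_0^1b^2(u)\,du,\qquad EB=\int_0^1B(u)\,du,\qquad
EC=\int_0^1u^\xi B(u)\,du.
\]
The first step of the Appendix shows that all these integrals are finite under
$\Etwo$ with $\xi>-1/2$. Finally let $D=D_{11}D_{22}-D_{12}^2$, with
\[
D_{11}=1-\frac{(EB)^2}{Eb^2},\quad
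D_{12}=\frac1{(1+\xi)^2}-\frac{EB\,EC}{Eb^2},\quad
D_{22}=\frac1{(1+\xi)^2(1+2\xi)}-\frac{(EC)^2}{Eb^2}.
\]

\medskip\noindent
{\bf Theorem 1} {\it Suppose that $k\to\infty$, $k/n\to0$ and
$\sqrt k\,\delta(U(n/k))\to\lambda\in\mathbb R$, and that $\hat B$ satisfies
$(\mathcal C)$. In each of the following cases, for every sufficiently small
fixed $r>0$, the estimator exists with probability tending to one and has the
stated limit.
\begin{enumerate}
\item[i.] If $\xi>0$, $\Eplus$ holds and $Eb^2>(EB)^2$, then
\[
\sqrt k\,(\hat\xi_k^{E+}-\xi)\to_d
\mathcal N\left(0,\ \xi^2\frac{Eb^2}{Eb^2-(EB)^2}\right).
\]
\item[ii.] If $\xi>-1/2$, $\Etwo$ holds and $I$ is nonsingular, then
\begin{equation}\label{joint}
\sqrt k\left(\hat\xi^E_k-\xi,\ \frac{\hat\sigma^E_k}{\sigma_t}-1,\
\hat\delta^E_k\right)\to_d\mathcal N_3\bigl((0,0,\lambda),\,I^{-1}\bigr).
\end{equation}
For $\xi\ne0$, nonsingularity of $I$ means that $Eb^2>0$ and $D\ne0$, and then
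\[
\sqrt k\left(\hat\xi^E_k-\xi,\ \frac{\hat\tau^E_k}{\tau}-1\right)
\to_d\mathcal N_2({\bf 0},\Sigma),\qquad
\Sigma=\frac{\xi^2}{D}
\begin{pmatrix}
D_{22}&\dfrac{D_{12}}{\xi(1+\xi)}\\[3mm]
\dfrac{D_{12}}{\xi(1+\xi)}&\dfrac{D_{11}}{\xi^2(1+\xi)^2}
\end{pmatrix}.
\]
\end{enumerate}}

\medskip\noindent
{\bf Remark 1.} The variance in i and the matrix $\Sigma$ are those of Beirlant
et al.\ (2018). For $\xi\neq0$ the nondegeneracy conditions only say that their
denominators do not vanish. At $\xi=0$ neither $\hat\tau^E_k/\tau$ nor $\Sigma$
is defined, but \eqref{joint} still applies. Since $I$ is continuous in $\xi$
for fixed $B$, the limit variance of $\hat\xi^E_k$ is then the continuous
extension of $\Sigma_{11}$. We do not use their assumption that
$u^{1-\epsilon}B(u)\to0$ as $u\to0$ for all $\epsilon\in(0,1)$, which would
exclude the second parametric choice when $\xi<0$.

\medskip\noindent
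{\bf Remark 2.} Beirlant et al.\ (2018) expand around the true parameter
without specifying a region of maximization. Some restriction is necessary. In
the GPD case $\ell$ is unbounded already for $\delta=0$ and $\gamma<-1$. In the
Pareto case take $\hat B(u)=u^{-\rho}-1$. For large $\gamma$ all values of
$\hat b$ in \eqref{lik} are close to $-\rho>0$, so $\ell\to\infty$ as
$\delta\to\infty$. Allowing only genuine distributions does not make that model
identifiable, since $(\gamma,\delta)=(\xi,0)$ and $((1-\rho)\xi,1)$ give the
same law. Theorem~1 covers every consistent estimator that maximizes $\ell$
over a region containing a fixed neighbourhood of $\vt=0$, because such an
estimator is a maximizer over $|\vt|\le r$ with probability tending to one.

\medskip\noindent
{\bf Remark 3.} The same limits hold for every solution of the likelihood
equations, exact or linearized in $\delta$, that satisfies $\vt=O_p(k^{-1/2})$.
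This is shown at the end of the Appendix and is not needed for the theorem.

\section{Conclusion}

Under the assumptions of Theorem~1, the extended POT likelihood behaves near
the true parameter like that of a regular parametric model with
$\delta=\lambda/\sqrt k$. The second order error is absorbed by the estimator
of $\delta$, and the increase in variance is the usual cost of a nuisance
parameter. The condition $\xi>-1/2$ enters through the existence of a weight
$e^{\kappa x}$ that dominates the scores and has a finite moment of order
larger than two under the exponential law.

\section{Appendix}

We prove both parts of Theorem~1 together. In part i we take $\sigma_t=\xi t$,
so that $\Etwo$ holds in both parts. Increasing $\kappa$ weakens
$(\mathcal C)$, so we may assume
\[
\max(0,-\xi)<\kappa<1/2.
\]
We work on the scale $u=e^{-x}$. Write $e_3=(0,0,1)^\top$,
$\av f=\int_0^\infty f(x)e^{-x}dx$ and
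\[
G(x)=B(e^{-x}),\qquad g(x)=b(e^{-x})=\psi_3(x),\qquad
\hat g(x)=\hat b(e^{-x}),\qquad\Delta=\hat g-g,
\]
and let $\hat\psi=\psi+\Delta e_3$. By $(\mathcal C)$,
\[
\epsilon_n:=\sup_{x\ge0}e^{-\kappa x}\bigl(|\Delta(x)|+|\Delta'(x)|\bigr)\to_p0.
\]
Events whose probability tends to zero are ignored. In particular we assume
$\epsilon_n\le1$ and $\av\Delta=[u(\hat B-B)(u)]_0^1=0$. The letter $C$ denotes
non-random constants independent of $n$, $x$ and $\vt$. The function
$h_\gamma(x)=\int_0^xe^{\gamma s}ds$ satisfies
$\bar H_{\gamma,\sigma}(\sigma h_\gamma(x))=e^{-x}$ and
\begin{equation}\label{add}
h_\xi(x+y)=h_\xi(x)+e^{\xi x}h_\xi(y).
\end{equation}

\medskip\noindent
{\it Growth of the scores.}\\
Put $a(v)=\sigma_{U(v)}$, $d(v)=\delta(U(v))$ and $\Phi(x)=e^{\xi x}G(x)$. Split
$U(ve^{x+y})-U(v)$ at $U(ve^x)$ and apply $\Etwo$ to the three increments. With
\eqref{add} and $d(ve^x)\sim e^{\rho x}d(v)$ this gives, as $v\to\infty$,
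\[
e^{\xi x}h_\xi(y)+d(v)\{\Phi(x+y)-\Phi(x)+o(1)\}
=\frac{a(ve^x)}{a(v)}\bigl[h_\xi(y)+d(v)\{e^{\rho x}\Phi(y)+o(1)\}\bigr].
\]
Since $d(v)\to0$, we get first $a(ve^x)/a(v)\to e^{\xi x}$ and then
\[
\Phi(x+y)-\Phi(x)-e^{(\xi+\rho)x}\Phi(y)
=h_\xi(y)\lim_{v\to\infty}\frac{a(ve^x)/a(v)-e^{\xi x}}{d(v)}.
\]
The operator $\partial_y^2-\xi\partial_y$ annihilates the right hand side.
Applying it at $y=0$ shows that $G''+\xi G'=e^{-\xi x}(\Phi''-\xi\Phi')$ is a
multiple of $e^{\rho x}$. So $G$ is an exponential polynomial with exponents
among $0$, $-\xi$ and $\rho$. Consequently $K$, $\psi$ and each of their
derivatives are $O(e^{\kappa'x})$ for some $\kappa'<\kappa$.

Now $\psi(x)e^{-x}=-(K(x)e^{-x})'$ and $K(0)=0$. Integration by parts gives
\begin{equation}\label{parts}
\av{f\psi}=\av{f'K}
\end{equation}
for every $C^1$ function $f$ with $f,f'=O(e^{\kappa x})$. Taking $f=1$ and
$f=\psi_i$, we obtain
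\begin{equation}\label{drift}
\av\psi=0,\qquad\av{\psi'G}=\av{\psi\,\psi_3}=Ie_3.
\end{equation}

\medskip\noindent
{\it The excesses on the exponential scale.}\\
Write $X_i=U(Z_i)$ with independent standard Pareto variables $Z_i$, and let
$v=Z_{n-k,n}$, so that $t=U(v)$. We use two standard facts. First, the
variables $E_j=\log(Z_{n-j+1,n}/v)$, $j\le k$, taken in random order, are
independent standard exponentials (R\'enyi, 1953). The order is irrelevant
below. Second, $kv/n\to_p1$, so that $\sqrt k\,d(v)\to_p\lambda$ by regular
variation. Thus $\Etwo$, with $\nu=\kappa-\kappa'$, yields
\[
Y_j/\sigma_t=h_\xi(E_j)+e^{\xi E_j}\zeta_j,\qquad
\sqrt k\,\zeta_j=\lambda G(E_j)+o_p(1)e^{\kappa E_j}.
\]
Here and below $o_p(1)$ is uniform in $j$. By the union bound,
\begin{equation}\label{max}
\max_je^{\kappa E_j}=O_p(k^\kappa)=o_p(\sqrt k),
\end{equation}
so $\max_j|\zeta_j|\to_p0$. By \eqref{add} we then have
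$Y_j=\sigma_th_\xi(W_j)$ with $W_j=E_j+h_\xi^{-1}(\zeta_j)\ge0$. Since
$h_\xi^{-1}(\zeta)\sim\zeta$ as $\zeta\to0$,
\begin{equation}\label{W}
\sqrt k\,(W_j-E_j)=\lambda G(E_j)+o_p(1)e^{\kappa E_j},\qquad
\max_j|W_j-E_j|\to_p0.
\end{equation}

This has two consequences. If $f$ is continuous and $O(e^{px})$ for some $p<1$,
then
\begin{equation}\label{LLN}
\frac1k\sum_{j=1}^kf(W_j)\to_p\av f.
\end{equation}
To see this, apply the law of large numbers to $f(E_j)$ and to
$\omega_\eta(E_j)$, where
$\omega_\eta(x)=\sup\{|f(y)-f(x)|:y\ge0,\ |y-x|\le\eta\}$. By dominated
convergence, $\av{\omega_\eta}\to0$ as $\eta\to0$.

Next, $S_n=k^{-1}\sum_j\hat\psi(W_j)$ satisfies
\begin{equation}\label{CLT}
\sqrt k\,S_n\to_d\mathcal N_3(\lambda Ie_3,\,I).
\end{equation}
Indeed, between $E_j$ and $W_j$ we have
$\hat\psi'=\psi'(E_j)+o_p(1)e^{\kappa E_j}$, by the bounds on $\psi''$ and
$\Delta'$. As $k^{-1}\sum_je^{2\kappa E_j}=O_p(1)$, \eqref{W} gives
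\[
\sqrt k\,S_n=\frac1{\sqrt k}\sum_j\psi(E_j)
+\frac\lambda k\sum_j\psi'(E_j)G(E_j)
+\frac{e_3}{\sqrt k}\sum_j\Delta(E_j)+o_p(1).
\]
By \eqref{drift}, the first term tends to $\mathcal N_3({\bf 0},I)$ and the
second to $\lambda Ie_3$. For the third, let
$\beta_k(x)=k^{-1/2}\sum_j(1_{\{E_j>x\}}-e^{-x})$. Because $\av\Delta=0$,
\[
\Bigl|\frac1{\sqrt k}\sum_j\Delta(E_j)\Bigr|
=\Bigl|\int_0^\infty\Delta'(x)\beta_k(x)\,dx\Bigr|
\le\epsilon_n\int_0^\infty e^{\kappa x}|\beta_k(x)|\,dx.
\]
The last integral has bounded mean, since $\mathbb E|\beta_k(x)|\le e^{-x/2}$.
So the third term is $o_p(1)$, however $\hat B$ depends on the data.

\medskip\noindent
{\it A Taylor inequality for one observation.}\\
Apart from the constant $-\log\sigma_t$, an excess $y=\sigma_th_\xi(x)$ with
$x\ge0$ contributes
\[
\hat m(\vt,x)=-\log(1+\vt_2)-(1+\gamma)w+\log\{1+\delta\hat g(w)\}
\]
to $\ell$, where $w=w(\vt,x)=-\log\bar H_{\gamma,\sigma}(y)\in[0,\infty]$. As in
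\eqref{lik}, $\hat m=-\infty$ if $w=\infty$ or $1+\delta\hat g(w)\le0$. Let $m$
be the same function with $g$ in place of $\hat g$. With $\nabla$ acting on
$\vt$, put $J(x)=-\nabla^2m(0,x)$ and
\[
R(\vt,x)=\hat m(\vt,x)-m(0,x)-\vt^\top\hat\psi(x)+\tfrac12\vt^\top J(x)\vt.
\]
Fix $\alpha\in(0,1]$ with $(2+\alpha)\kappa<1$, and write $q=|\vt|e^{\kappa x}$.
We claim that for some $c>0$, all $|\vt|\le c$ and all $x\ge0$,
\begin{equation}\label{key}
R(\vt,x)\le C(1+x)(\epsilon_nq^2+q^{2+\alpha}),
\quad\mbox{with the same bound for $|R|$ if $q\le c$.}
\end{equation}

Take $c<\min(1/2,\kappa+\xi)$, so that $\gamma\ge\xi-c>-\kappa$. Where $w$ is
finite it solves $(1+\vt_2)h_\gamma(w)=h_\xi(x)$. Implicit differentiation gives
$\nabla w=-A(\vt,w)$, with
\[
A(\vt,w)=\left(\int_0^w(w-s)e^{-\gamma s}ds,\
\frac1{1+\vt_2}\int_0^we^{-\gamma s}ds,\ 0\right)^\top.
\]
The function $A$ and each of its partial derivatives are $O(e^{\kappa w})$.
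Using $\xi K_1+K_2=x$, we also find
$\nabla m(0,x)=((1+\xi)K_1-x,\ (1+\xi)K_2-1,\ g)^\top=\psi(x)$.

Suppose first that $q\le c$. Along $s\mapsto s\vt$, $0\le s\le1$, the value $w$
starts at $x$ and moves with speed at most $Cq$ as long as $w\le x+1$. After
decreasing $c$ we therefore have, on the whole segment,
\[
|w-x|+|\delta g(w)|+|\delta\hat g(w)|\le Cq\le1/4.
\]
The products $\delta g^{(i)}(w)$ are bounded there too. By the chain rule each
differentiation in $\vt$ thus costs at most a factor $e^{\kappa x}$: the
derivatives of $w$ and of $m$ of order $i=1,2,3$ are $O(e^{i\kappa x})$. So the
second order Taylor remainder of $m$ is $O(q^3)$. Moreover
\[
\hat m-m=\log\Bigl(1+\frac{\delta\Delta(w)}{1+\delta g(w)}\Bigr)
=\delta\Delta(w)+O(\epsilon_nq^2)=\delta\Delta(x)+O(\epsilon_nq^2).
\]
Hence $|R|\le C(\epsilon_nq^2+q^3)$.

Suppose next that $q>c$. Since $1+\gamma-\kappa>1-2\kappa>0$, we have for all
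$|\vt|\le c$
\begin{equation}\label{bounded}
e^{\hat m(\vt,x)}\le Ce^{-(1-2\kappa)w}\le C.
\end{equation}
As $m(0,x)=-(1+\xi)x$, it follows that
$R\le C(1+x+q+q^2)\le C(1+x)q^{2+\alpha}$. This proves \eqref{key}.

The matrix $J$ is continuous and $O(e^{2\kappa x})$, and we only need its mean.
For fixed $T$ and small $\vt$, integrating the density of model $(\mathcal E)$
gives
\[
\int_0^Te^{m(\vt,x)-m(0,x)}e^{-x}dx=1-e^{-w}\{1+\delta G(w)\},\qquad w=w(\vt,T).
\]
Differentiating twice at $\vt=0$, we get
$\int_0^T(\psi\psi^\top-J)e^{-x}dx=O(e^{(2\kappa-1)T})$. Letting $T\to\infty$
shows that $\av J=I$.

\medskip\noindent
{\it Asymptotic distribution of the maximizer.}\\
Put $L(\vt)=\{\ell(\vt)-\ell(0)\}/k$ and
$Q(\vt)=\vt^\top S_n-\frac12\vt^\top I\vt$. Average \eqref{key} over
$x=W_1,\dots,W_k$, and apply \eqref{LLN} to $J$ and to
$(1+x)e^{(2+\alpha)\kappa x}$. Uniformly in $|\vt|\le c$ we obtain
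\begin{equation}\label{upper}
L(\vt)\le Q(\vt)+|\vt|^2\{o_p(1)+C|\vt|^\alpha\}.
\end{equation}
If $\vt=O_p(k^{-1/2})$, then $q\le c$ at every $W_j$, by \eqref{max} and
\eqref{W}. The bound is then two-sided, so
\begin{equation}\label{local}
L(\vt)=Q(\vt)+o_p(1/k)\qquad\mbox{for every random }\vt=O_p(k^{-1/2}).
\end{equation}

Let $\Theta$ be any linear subspace of $\mathbb R^3$ that contains $e_3$ and on
which $\vt^\top I\vt\ge\mu|\vt|^2$ for some $\mu>0$. Take $r\le c$ with
$Cr^\alpha\le\mu/4$, where $C$ is the constant in \eqref{upper}. By
\eqref{bounded}, $e^\ell$ is continuous on $|\vt|\le c$, also where some $w$
becomes infinite. So $\ell$ has a maximizer $\hat\vt$ on
$\Theta\cap\{|\vt|\le r\}$. By \eqref{upper},
\[
0\le L(\hat\vt)\le|\hat\vt|\,|S_n|-\{\mu/4-o_p(1)\}|\hat\vt|^2,
\]
and hence $\hat\vt=O_p(k^{-1/2})$. The maximizer $\vt^*$ of $Q$ on $\Theta$ is
linear in $S_n$, so it is $O_p(k^{-1/2})$ as well. Now \eqref{local} gives
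\[
\tfrac\mu2|\hat\vt-\vt^*|^2\le Q(\vt^*)-Q(\hat\vt)
=L(\vt^*)-L(\hat\vt)+o_p(1/k)\le o_p(1/k).
\]
The linear map $S_n\mapsto\vt^*$ sends $Ie_3$ to $e_3$, because $e_3\in\Theta$.
By \eqref{CLT}, $\sqrt k\,\hat\vt$ is therefore asymptotically normal with mean
$\lambda e_3$. In any linear coordinates on $\Theta$, its limit covariance is
the inverse of the matrix of the form $\vt^\top I\vt$. The choice
$\Theta=\mathbb R^3$ proves \eqref{joint}.

\medskip\noindent
{\it The covariance matrices.}\\
For $\xi\ne0$ use the coordinates $(\vt_1,\ \vt_1/\xi-\vt_2,\ \vt_3)$. The
scores become $(x-1)/\xi$, $-\psi_2$ and $g$, where
$-\psi_2=\{(1+\xi)e^{-\xi x}-1\}/\xi$. By \eqref{parts}, the information matrix
in these coordinates is
\[
\begin{pmatrix}
\dfrac1{\xi^2}&-\dfrac1{\xi(1+\xi)}&\dfrac{EB}\xi\\[3mm]
-\dfrac1{\xi(1+\xi)}&\dfrac1{1+2\xi}&-(1+\xi)EC\\[3mm]
\dfrac{EB}\xi&-(1+\xi)EC&Eb^2
\end{pmatrix}.
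\]
In part i, $\Theta$ is the plane on which the second coordinate vanishes, so we
delete the second row and column. The remaining matrix is positive definite
when $Eb^2>(EB)^2$, and the first entry of its inverse is
$\xi^2Eb^2/\{Eb^2-(EB)^2\}$.

In part ii, $\hat\tau^E_k/\tau-1=(\hat\vt_1/\xi-\hat\vt_2)/(1+\hat\vt_2)$ equals
the second coordinate up to $o_p(k^{-1/2})$. The required covariance is thus
the upper left $2\times2$ block of the inverse matrix, which is the inverse of
the Schur complement of $Eb^2$. That complement is
\[
\begin{pmatrix}
D_{11}/\xi^2&-(1+\xi)D_{12}/\xi\\
-(1+\xi)D_{12}/\xi&(1+\xi)^2D_{22}
\end{pmatrix}.
\]
Its determinant is $(1+\xi)^2D/\xi^2$, which gives the criterion for
nonsingularity, and its inverse is $\Sigma$. This completes the proof of
Theorem~1.\hfill$\Box$

\medskip\noindent
{\it Proof of Remark 3.}\\
For $q\le c$ the last term of $\hat m$ has gradient
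$\{\hat g(w)e_3-\delta\hat g'(w)A\}/\{1+\delta\hat g(w)\}$. This differs from
the same expression with $g$ by $\Delta(x)e_3+O(\epsilon_nqe^{\kappa x})$, and
from its own linearization in $\delta$ by $O(q^2e^{\kappa x})$. By Taylor's
formula for $\nabla m$, both the exact and the linearized score therefore equal
\[
\hat\psi(x)-J(x)\vt+O\bigl((\epsilon_n+q)|\vt|e^{2\kappa x}\bigr).
\]
For $\vt=O_p(k^{-1/2})$, their averages over the $W_j$ are
$\nabla Q(\vt)+o_p(k^{-1/2})$. At a solution $\vt\in\Theta$ this vector is
orthogonal to $\Theta$, and so $\vt=\vt^*+o_p(k^{-1/2})$.\hfill$\Box$

\begin{thebibliography}{99}

\bibitem{BJS} Beirlant, J., Joossens, E. and Segers, J. (2009). Second-order
refined peaks-over-threshold modelling for heavy-tailed distributions.
{\it Journal of Statistical Planning and Inference} 139, 2800--2815.

\bibitem{BMNV} Beirlant, J., Maribe, G., Naveau, P. and Verster, A. (2018). Bias
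reduced peaks over threshold tail estimation. arXiv:1810.01296. Journal
version: {\it REVSTAT} 20 (2022), 277--304. We refer to the arXiv version.

\bibitem{BS} B\"ucher, A. and Segers, J. (2017). On the maximum likelihood
estimator for the Generalized Extreme-Value distribution. {\it Extremes} 20,
839--872.

\bibitem{Cr} Cram\'er, H. (1946). {\it Mathematical Methods of Statistics}.
Princeton University Press.

\bibitem{HF} de Haan, L. and Ferreira, A. (2006). {\it Extreme Value Theory: An
Introduction}. Springer.

\bibitem{HS} de Haan, L. and Stadtm\"uller, U. (1996). Generalized regular
variation of second order. {\it Journal of the Australian Mathematical Society,
Series A} 61, 381--395.

\bibitem{DPR} Dombry, C., Padoan, S.A. and Rizzelli, S. (2023). Asymptotic
theory for Bayesian inference and prediction: from the ordinary to a
conditional Peaks-Over-Threshold method. arXiv:2310.06720, version of April
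2025.

\bibitem{DFH} Drees, H., Ferreira, A. and de Haan, L. (2004). On maximum
likelihood estimation of the extreme value index. {\it Annals of Applied
Probability} 14, 1179--1201.

\bibitem{Re} R\'enyi, A. (1953). On the theory of order statistics. {\it Acta
Mathematica Academiae Scientiarum Hungaricae} 4, 191--231.

\bibitem{vdV} van der Vaart, A.W. (1998). {\it Asymptotic Statistics}. Cambridge
University Press.

\bibitem{Zh} Zhou, Z. (2026). Honest confidence sets for the tail index under
second-order bias of unknown exponent. arXiv:2612.08077.

\end{thebibliography}

\end{document}
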